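# MeGA-MP under Flow Reversal

Claude

*Autonomous unpublished manuscript*

### Sharp Convergence Rates for Advection Message Passing on Metric Graphs

## Abstract

Substances in pipe networks are carried by flows that may change direction or come to rest. Metric graph advection message passing (MeGA-MP), introduced by Strotherm et al. (2026), predicts such transport from time series at the nodes. Its known error bound assumes that exact and interpolated characteristics follow the same paths, and it gives no rate. We prove that MeGA-MP converges for every continuous flow field, with no restriction on reversals or stagnation. For flows of smoothness $\beta>0$ and $n$ time steps, the flow-weighted mean error is $O((\log n)^{-\beta})$, uniformly in the size of the graph. This rate is sharp: on a star with three edges, no method that receives the same flow samples and transport times has a better worst-case rate. For Lipschitz flows without stagnating junctions, the rate improves to $O(1/n)$, even with infinitely many reversals.

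## 1 Introduction

In a pipe with a known flow rate, a transported concentration is constant along characteristic curves. Advection on a network can therefore be expressed through node values alone: each is a weighted mean of earlier node values. MeGA-MP evaluates this relation on a time grid and interpolates when a characteristic starts between grid times.

The main error estimate for this scheme is Theorem 3.7 of Strotherm et al. (2026), together with its full version in their appendix. It compares an exact and an interpolated tree of backward characteristics under two assumptions. The paths of the two trees must be identifiable, and each pair of interpolation times must reach the known history together. Flow reversal can break the first assumption, because a small time shift may select a different inflow edge. Moreover, the estimate leaves the accumulated time shifts unbounded, so it does not establish convergence.

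In this work, we enclose both solutions between common lower and upper functions, which makes a matching of paths unnecessary.

**Contributions** Let $h=T/n$ be the time step.

- We prove convergence for all continuous flows, and the rate $(\log n)^{-\beta}$ for $C^\beta$ flows, without either assumption. This also holds if the transport times are computed from flow samples (Theorem 4.1).
- We prove order $h$ if no junction stagnates, or if the flows are piecewise analytic. For $C^2$ data and $C^2$ flows with finitely many zeros, the pointwise error is $O(h^2)$ away from finitely many times (Theorem 4.2).
- We prove a matching logarithmic lower bound for every method with the same inputs, including learned methods. We also construct a single $C^\infty$ flow for which MeGA-MP has no algebraic rate (Theorem 5.1).

**Related Work** The scheme, the transport times and the inflow trees are due to Strotherm et al. (2026). Backward tracing in water networks appears in Shang et al. (2002). Time interpolation along characteristics was studied for pressure waves by Goldberg & Wylie (1983) and Shimada et al. (2006).

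For transport on networks, Egger & Philippi (2020) prove optimal rates for a discontinuous Galerkin method with stationary flows and regular solutions. Roggensack (2015) proves well-posedness and continuous dependence for sign-changing velocities. He also notes that reversals can create discontinuities and infinite characteristic trees. We are not aware of an earlier convergence rate on networks that allows unrestricted reversals.

Several of our tools have precedents. Reading a transport scheme as a backward Markov chain follows Delarue & Lagoutière (2011). Discarding a small set of badly behaved trajectories to obtain a logarithmic estimate is in the spirit of Crippa & De Lellis (2008). Our zero counting is an elementary case of the study of near-critical values (Yomdin, 1983). The lower bound combines the classical baker's map with the method of indistinguishable inputs (Traub et al., 1988).

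## 2 Background

**Advection on Metric Graphs** Let $\mathcal G=(V,E)$ be a finite connected simple graph, where $E$ contains both orientations $uv$ and $vu$ of each edge. An edge of length $l_{uv}$ and cross-section $\alpha_{uv}$ has volume $m_{uv}=\alpha_{uv}l_{uv}$. Its flow rate $q_{uv}=-q_{vu}$ depends on $t\in[0,T]$ and is positive when fluid moves from $u$ to $v$. The concentration on the edge obeys $\alpha_{uv}\partial_tc+q_{uv}\partial_xc=0$.

The nodes consist of boundary nodes $V_{\rm b}$ and *junctions*, at which the inflows mix perfectly. With $0/0:=0$, put
$$
Q_v=\max\Big\{\sum_u q_{uv}^+,\ \sum_u q_{vu}^+\Big\},\qquad
w_{uv}=\frac{q_{uv}^+}{\sum_{u'}q_{u'v}^+}.
$$
Fix the end $T_0\in[0,T)$ of the known history, and let $U=(V\setminus V_{\rm b})\times(T_0,T]$. The *data* are the node values $g_v(t)$ for $(v,t)\notin U$ and the initial edge profiles $c^0_{uv}$, parametrized by the volume measured from $v$. We write $\operatorname{var}$ for pointwise total variation.

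**Assumption 2.1** (Standing bounds).

1. All degrees are at most $\Delta$, and all volumes are at least $m_*>0$.
2. At every junction, $\sum_uq_{uv}\ge0$. Thus $Q_v$ is the inflow, and demands are allowed.
3. We have $|q_{uv}|\le L$ and $|q_{uv}(t)-q_{uv}(t')|\le\omega(|t-t'|)$. Here $\omega$ is nondecreasing and positive on $(0,\infty)$, with $\omega(0+)=0$.
4. Each $g_v$ and each $c^0_{uv}$ takes values in $[0,1]$ and has variation at most $M$.

Constants $C$ depend only on $\Delta,m_*,L,M,T$ and on the parameters of the statement at hand. They do not depend on $|V|$. We put $\delta=m_*/L$.

For $\beta>0$ and $r=\lceil\beta\rceil-1$, let $\|q\|_{C^\beta}$ be the maximum, over all edges, of the sup norms of $q_{uv},\dots,q_{uv}^{(r)}$ and the $(\beta-r)$-Hölder seminorm of $q_{uv}^{(r)}$.

**Message Passing** We restate the operator of Strotherm et al. (2026), allowing general initial profiles.

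**Definition 2.2** (Entry times and messages). Suppose $q_{uv}(t)>0$, and put $z_t(s)=\int_s^tq_{uv}$. The *entry time* $\tau=\tau_{uv}(t)$ is the largest $s\in[0,t)$ with $z_t(s)\in\{0,m_{uv}\}$. For $f:V\times[0,T]\to\mathbb R$, the message and its *type* are
$$
\phi_{uv}(t;f)=\begin{cases}
f_u(\tau)&\text{if }z_t(\tau)=m_{uv}\quad\text{(pass-through)},\\
f_v(\tau)&\text{if }z_t(\tau)=0\quad\text{(self-loop)},\\
c^0_{uv}(z_t(0))&\text{if no such }s\text{ exists}\quad\text{(initial)}.
\end{cases}
$$
The *entry edge* $e_{uv}(t)$ is $uv$ for a pass-through and $vu$ for a self-loop. The transport time is $t-\tau$.

Define $\Phi f=g$ outside $U$, and
$$
(\Phi f)_v(t)=\sum_{u:\,q_{uv}(t)>0}w_{uv}(t)\,\phi_{uv}(t;f)\quad\text{on }U.
$$
The map $\Phi$ is affine and order preserving. Its linear part is $Kf=\Phi f-\Phi0$. A *stagnation point* is a point of $U$ without inflow, and $\Phi f=0$ at such a point.

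Let $t_j=jh$ for $0\le j\le n$. The scheme may use any left-continuous flow $\tilde q$ with $|\tilde q-q|\le\omega(h)$. Examples are $q$ itself and the piecewise constant or piecewise linear interpolant of its samples. A tilde marks objects built from $\tilde q$.

**Definition 2.3** (Solutions). An *exact solution* is a Borel function $c:V\times[0,T]\to[0,1]$ with $c=\Phi c$ except at stagnation points. A *discrete solution* is a function $\hat c:V\times[0,T]\to[0,1]$, affine on each cell $[t_{j-1},t_j]$, with $\hat c=\tilde\Phi\hat c$ at all grid points except stagnation points of $\tilde q$.

The equation $c=\Phi c$ is the node form of advection derived in Theorem 3.5 of Strotherm et al. (2026). It remains meaningful for discontinuous concentrations, and the increasing limit of $\Phi^k0$ solves it.

Let $I_h$ denote linear interpolation. The iterates $(I_h\tilde\Phi)^k0$ increase and are bounded by one, so they converge to a discrete solution. They are the partial sums of the series that defines MeGA-MP. Our upper bounds hold for every exact and every discrete solution.

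**Remark 2.4** (Termination). Theorem 3.6 of Strotherm et al. (2026) states that this series is finite, but that can fail at a reversal. Take a path $a,v,b$ with single junction $v$, edge volumes above $h^2$, and $q_{av}=q_{vb}=3h/4-t$. Let $T_0=0$ and $g_v(0)=1$. The only message at $(v,h)$ is a self-loop with entry time $h/2$, so the successive increments there are $2^{-k}$. We do not use finite termination.

**Error Measure** We weight each grid value by the flow through its node:
$$
\operatorname{err}_n=\frac1{|V|}\sum_{(v,t_j)\in U}h\,Q_v(t_j)\,|c_v(t_j)-\hat c_v(t_j)|.
$$
If $Q_v$ is bounded below, this is equivalent to the error without the weights $Q_v$. We also use
$$
\|f\|=\frac1{|V|}\sum_v\int_0^TQ_v|f_v|\,dt,\qquad
\operatorname{Var}f=\frac1{|V|}\sum_v\operatorname{var}f_v.
$$

## 3 Method: Enclosing Both Solutions

This section presents the three ingredients of the upper bounds. Auxiliary lemmas are in Appendix A, and proofs are in Appendix B.

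### 3.1 Backward Walks

From $(v,t)\in U$, select a neighbor $u$ with probability $w_{uv}(t)$, and step to the node and time at which $\phi_{uv}(t;f)$ reads $f$. Stop outside $U$, at a stagnation point, or when an initial message is selected. Then $(K^k1)_v(t)$ is the probability that this *backward walk* makes at least $k$ steps.

For $N\in\mathbb N$, we partition $[0,T]$ into $N$ intervals of length $T/N$, called *windows*.

**Lemma 3.1** (Long walks carry little flow). *Let $T/N<\delta$, $r\in\mathbb N_0$ and $\varepsilon>0$. Suppose that $|q_{uv}|\le\varepsilon$ on every window in which $q_{uv}$ has more than $r$ zeros. Then*
$$
\|K^k1\|\le2\Delta T\varepsilon\qquad\text{for all }k\ge2N(r\Delta+1).
$$
*In particular, $\|K^k1\|\to0$ uniformly under Assumption 2.1. If $\|q\|_{C^\beta}\le L$, then $\|K^k1\|\le Ck^{-\beta}$.*

### 3.2 Lower Chains

For $F:\mathbb R\to\mathbb R$, define the moving infimum $\Lambda_\rho F(t)=\inf_{|t'-t|\le\rho}F(t')$. We apply it to node functions after continuing them constantly beyond $0$ and $T$.

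**Definition 3.2** (Lower chain). A *lower chain* is a sequence $f^0=0,\psi^0,f^1,\dots,\psi^{k-1},f^k$ of node functions of bounded variation with
$$
0\le\psi^i\le\min\{\Phi f^i,\tilde\Phi f^i\},\qquad f^{i+1}=\Lambda_h\psi^i.
$$

Bars denote objects for the complementary data $1-g$ and $1-c^0$. Since the weights sum to one away from stagnation points, $\bar c=1-c$ and $1-\hat c$ are exact and discrete solutions for those data.

**Lemma 3.3** (Enclosure). *Let $f^k$ and $\bar f^k$ end lower chains for the data and the complementary data. For $t,t'$ in a common cell,*
$$
c_v(t),\ \hat c_v(t)\in\big[f^k_v(t'),\,1-\bar f^k_v(t')\big].\tag{1}
$$
*Moreover,*
$$
\operatorname{err}_n\le\|c-f^k\|+\|\bar c-\bar f^k\|+\Delta T\omega(h),\tag{2}
$$
$$
\|c-f^k\|\le\|K^k1\|+\sum_{i<k}\Big(\|\Phi f^i-\psi^i\|+2\Delta Lh\operatorname{Var}\psi^i\Big).\tag{3}
$$

### 3.3 Growth of the Variation

The function $\Phi f$ may have infinite variation. We therefore discard messages that enter or leave an edge at a small flow rate.

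**Lemma 3.4** (Truncated messages). *Let $N\le n$, $\varepsilon=\omega(T/N)$ and $\rho=T\omega(h)/\varepsilon$. For every $f$ of bounded variation with $0\le f\le1$, there is a $\psi$ with $0\le\psi\le\min\{\Phi f,\tilde\Phi f\}$ and*
$$
\operatorname{Var}\psi\le2\Delta\operatorname{Var}f+CN^2,\qquad
\|\Phi f-\psi\|\le C\varepsilon+C\rho\,(\operatorname{Var}f+N^2).
$$

The factor $2\Delta$ does not depend on $N$. This permits chains of length proportional to $\log n$, which gives the sharp rate.

## 4 Theoretical Guarantees

**Theorem 4.1** (Convergence under arbitrary reversals). *Under Assumption 2.1, for all $k\ge1$ and $1\le N\le n$,*
$$
\operatorname{err}_n\le2\|K^k1\|+Ck\,\omega(T/N)+C(4\Delta)^kN^2\Big(h+\frac{\omega(h)}{\omega(T/N)}\Big).\tag{4}
$$
*Consequently, $\operatorname{err}_n\to0$ uniformly over all graphs, flows and data satisfying that assumption. If also $\|q\|_{C^\beta}\le L$ for some $\beta>0$, then*
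$$
\operatorname{err}_n\le C(\log n)^{-\beta}\qquad(n\ge2).
$$

The rate becomes algebraic under further conditions on the flow.

**Theorem 4.2** (Algebraic rates). *Let Assumption 2.1 hold with $\omega(x)=Lx$, and let $\tilde q=q$.*

*(a) If $Q_v\ge Q_*>0$ on $[0,T]$ at every junction, then $\operatorname{err}_n\le Ch$. The number of reversals may be infinite.*

*(b) If each set $\{q_{uv}>0\}$ has at most $R$ components and each weight has variation at most $R$, then $\operatorname{err}_n\le Ch$.*

*(c) Suppose that flows and data are twice continuously differentiable and that each flow has finitely many zeros. Then there is a finite set $Z$, independent of $n$, such that $\max_v|c_v-\hat c_v|=O(h^2)$ uniformly on each compact subset of $[0,T]\setminus Z$. Here the constant may depend on the problem and the subset.*

Part (b) covers continuous flows that are analytic on each of finitely many closed intervals covering $[0,T]$. After a finite subdivision, each weight is zero or a bounded quotient of analytic functions, so it has finite variation.

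Theorem 4.1 and parts (a) and (b) also hold for any interpolation that stays between the two adjacent grid values. Their proofs use no other property of it.

**Remark 4.3** (Order one is sharp). Take the path $a,u,v,b$ with junctions $u,v$, unit flow from $a$ to $b$, volumes $1/3$, $T=1$ and $T_0=0$. Let $g_a=1$ and let all other data vanish. Then $c_u=1_{[1/3,1]}$ and $\hat c_u=I_hc_u$.

If $n>3$ is not divisible by three, some $t_j-1/3$ lies at relative position $1/3$ or $2/3$ in the cell containing the jump. Hence $\hat c_v(t_j)\in\{1/3,2/3\}$, while $c_v(t_j)\in\{0,1\}$. Thus $\operatorname{err}_n\ge h/12$, and the maximum error does not tend to zero.

## 5 Optimality: The Doubling Map on a Three-Edge Star

**Domain** Consider the star with junction $o$, boundary nodes $0,1,2$ and unit edge volumes. Let $T=1$ and $T_0=0$. The data equal one at node $1$ and on its edge, and zero elsewhere.

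**Methods** A *grid method* is any rule that predicts the values $c_o(t_j)$ from the data and the following inputs:

- all samples $q_{uv}(t_j)$;
- whenever $q_{uv}(t_j)>0$, the type of the message and its exact entry time or initial position.

MeGA-MP is a grid method. So is a trained model that takes flow samples and transport times as inputs.

**Theorem 5.1** (Lower bound).

*(a) For all $\beta,L>0$ there is a $C_0>0$ with the following property. For every large $n$, there are two $C^\infty$ flows with $\|q\|_{C^\beta}\le L$ and $\sum_uq_{uo}=0$ such that every grid method satisfies, for at least one of them,*
$$
\operatorname{err}_n\ge C_0(\log n)^{-\beta}
\qquad\text{and}\qquad
\frac1n\sum_{j=1}^n|c_o(t_j)-\hat c_o(t_j)|\ge C_0.
$$

*(b) Let $\varepsilon_n>0$ satisfy $\varepsilon_n(\log n)^\beta\to0$ for every $\beta$. There is a single $C^\infty$ flow for which MeGA-MP with $\tilde q=q$ has $\operatorname{err}_n\ge\varepsilon_n$ for infinitely many $n$.*

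**Results and Analysis** On this star, Theorems 4.1 and 5.1 give
$$
\inf_{\text{grid methods}}\ \sup_{\|q\|_{C^\beta}\le L}\operatorname{err}_n\ \asymp\ (\log n)^{-\beta},
$$
where the flows satisfy the balance condition of Assumption 2.1. MeGA-MP attains this order. The second bound in (a) shows that no uniform estimate survives if the flow weights are dropped. Choosing $\varepsilon_n=e^{-\sqrt{\log n}}$ in (b) excludes every algebraic rate for one fixed smooth flow.

The construction splits the fluid from one edge equally between the other two and returns the halves one after the other. Each such cycle doubles the frequency of the profile. After $O(\log n)$ cycles, a perturbation that is invisible in the inputs has an effect of order one. A $C^\beta$ flow can perform $k$ cycles while moving a total volume of order $k^{-\beta}$.

## 6 Discussion & Conclusion

MeGA-MP converges without any matching of paths, and it has the best worst-case rate possible for its inputs. Reversals alone do not cause the logarithmic rate: Lipschitz flows give first order as long as every junction keeps a positive throughput.

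**Limitations** The general rate concerns a weighted mean error. Remark 4.3 and Theorem 5.1 show that it cannot hold for the maximum error or the unweighted mean. The extremal flows have small amplitude and many reversals, and we do not claim that they are typical. Theorem 4.2 uses exact transport times. We do not treat reactions or truncation of the series.

**Future Work** Natural next steps are an enclosure for advection-reaction dynamics and the optimal dependence on $Q_*$ in Theorem 4.2(a).

## References

- G. Crippa and C. De Lellis. Estimates and regularity results for the DiPerna–Lions flow. *J. Reine Angew. Math.* 616:15–46, 2008.
- F. Delarue and F. Lagoutière. Probabilistic analysis of the upwind scheme for transport equations. *Arch. Ration. Mech. Anal.* 199:229–268, 2011.
- H. Egger and N. Philippi. A hybrid discontinuous Galerkin method for transport equations on networks. arXiv:2001.08004, 2020.
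- D. E. Goldberg and E. B. Wylie. Characteristics method using time-line interpolations. *J. Hydraul. Eng.* 109(5), 1983.
- A. Roggensack. Well-posedness of space and time dependent transport equations on a network. arXiv:1506.07966, 2015.
- F. Shang, J. G. Uber and M. M. Polycarpou. Particle backtracking algorithm for water distribution system analysis. *J. Environ. Eng.* 128(5):441–450, 2002.
- M. Shimada, J. Brown, D. Leslie and A. Vardy. Time-line interpolation errors in pipe networks. *J. Hydraul. Eng.* 132(3), 2006.
- J. Strotherm, L. Hermes, A. Artelt and B. Hammer. MeGA-MP: Metric graph advection message passing. arXiv:2607.05167, 2026.
- J. F. Traub, G. W. Wasilkowski and H. Woźniakowski. *Information-Based Complexity*. Academic Press, 1988.
- Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.* 264:495–515, 1983.

## A Details on Theoretical Guarantees

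The first two lemmas describe the entry times. The third collects properties of the moving infimum.

**Lemma A.1** (Branches). *Let $I$ be a component of $\{q_{uv}>0\}$, and put $a_I=\inf I$. The self-loop, initial and pass-through times in $I$ form three consecutive, possibly empty intervals, called branches. On the first, $\tau_{uv}$ is strictly decreasing and smaller than $a_I$. On the third, it is strictly increasing and $\tau_{uv}(t)\le t-\delta$.*

**Lemma A.2** (Conservation of volume). *The entry edge and the entry time together determine the pair $(uv,t)$. For nonnegative Borel functions $F_{uv}$,*
$$
\sum_{uv\in E}\int q_{uv}(t)\,F_{e_{uv}(t)}(\tau_{uv}(t))\,dt\le\sum_{uv\in E}\int_0^Tq_{uv}^+F_{uv}\,dt,\tag{5}
$$
*where the left integrals run over self-loop and pass-through times. In particular, $\|Kf\|\le\|f\|$.*

**Lemma A.3** (Moving infimum). *For $F:\mathbb R\to\mathbb R$ of bounded variation,*
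$$
\operatorname{var}(\Lambda_\rho F;(-\infty,t])\le2\operatorname{var}(F;(-\infty,t+\rho]),\qquad
\int_{\mathbb R}(F-\Lambda_\rho F)\le2\rho\operatorname{var}F.
$$

## B Proofs

### B.1 Proof of Lemma A.1

Write $m=m_{uv}$ and $\tau=\tau_{uv}$. For $t<t'$ in $I$, the difference $z_{t'}-z_t$ is a positive constant.

Suppose $t'$ is a self-loop time. Since $z_{t'}>0$ on $[a_I,t')$, we have $\tau(t')<a_I$. Furthermore, $z_t<m$ on $[\tau(t'),t]$ and $z_t(\tau(t'))<0$. Thus $t$ is a self-loop time with $\tau(t)>\tau(t')$.

Suppose $t$ is a pass-through time. Then $z_{t'}>0$ on $[\tau(t),t')$ and $z_{t'}(\tau(t))>m$. Thus $t'$ is a pass-through time with $\tau(t')>\tau(t)$. Finally, $m\le L(t-\tau(t))$ gives $\tau(t)\le t-\delta$. ∎

### B.2 Proof of Lemma A.2

Suppose a message arriving at time $t$ has entry edge $e$ and entry time $s$. By Definition 2.2, $\int_s^{t'}q_e\in(0,m_e)$ for $s<t'<t$. At $t'=t$, this integral equals $m_e$ for a pass-through and zero for a self-loop. Hence $(e,s)$ determines $t$, the type and the arrival edge. It also follows that $q_e(s)\ge0$.

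Let $B$ be a non-initial branch of $uv$ with entry edge $e$, and let $X$ be a primitive of $q_{uv}$. The set $\tau(B)$ is Borel because $\tau$ is strictly monotone. On $B$, the $C^1$ function $X$ is injective and $X-X\circ\tau$ is constant. So $X$ is injective on $\tau(B)$ as well. Changing variables by $X$ on both sets gives
$$
\int_Bq_{uv}\,(F_e\circ\tau)\,dt=\int_{\tau(B)}q_e^+F_e\,ds.
$$
There are countably many branches, and those with the same entry edge have disjoint images. Summation proves (5). Taking $F_{uv}=|f_u|$ and using $\sum_vq_{uv}^+\le Q_u$ gives $\|Kf\|\le\|f\|$. ∎

### B.3 Proof of Lemma A.3

Put $W(t)=\operatorname{var}(F;(-\infty,t])$ and let $t<t'$. If a point belongs to only one of $[t-\rho,t+\rho]$ and $[t'-\rho,t'+\rho]$, compare it with the nearest endpoint of the other interval. This yields
$$
|\Lambda_\rho F(t')-\Lambda_\rho F(t)|\le W(t'-\rho)-W(t-\rho)+W(t'+\rho)-W(t+\rho).
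$$
Summing over a partition proves the first claim. The second follows by integrating $F(t)-\Lambda_\rho F(t)\le W(t+\rho)-W(t-\rho)$. ∎

### B.4 Proof of Lemma 3.1

Call a step from $(v,t)$ through the edge $uv$ *weak* if $q_{uv}(t)\le\varepsilon$, and *strong* otherwise.

*Step 1: A walk has at most $P=N(r\Delta+1)$ strong steps.*

Consider the steps that start in a window $J$. Since time decreases along the walk, they are consecutive, and all but at most one end in $J$. Those ending in $J$ last less than $\delta$, so they are self-loops at one node $v$.

By Rolle's theorem, the open time interval of each self-loop contains a zero of the flow on its edge. These intervals are disjoint. An edge used by a strong step has at most $r$ zeros in $J$. Hence at most $r\Delta+1$ strong steps start in $J$.

*Step 2: The bound holds.*

Let $p_v(t)$ be the probability of selecting an edge with flow at most $\varepsilon$, with $p=0$ outside $U$. Then $Q_vp_v\le\Delta\varepsilon$, so $\|p\|\le\Delta T\varepsilon$.

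A walk that makes $2P$ steps has at least $P$ weak ones among them. Markov's inequality gives
$$
K^{2P}1\le\frac1P\sum_{i<2P}K^ip.
$$
Lemma A.2 now yields $\|K^{2P}1\|\le2\Delta T\varepsilon$. The same bound holds for $k\ge2P$, since $K^k1$ is nonincreasing in $k$.

*Step 3: The two special cases hold.*

The hypothesis always holds with $r=0$ and $\varepsilon=\omega(T/N)$. This proves uniform convergence to zero.

Now let $\|q\|_{C^\beta}\le L$ and $r=\lceil\beta\rceil-1$. If a flow has $r+1$ zeros in a window, each derivative up to order $r$ vanishes somewhere in it. The Hölder bound and $r$ integrations give $|q_{uv}|\le L(T/N)^\beta$ on that window. For large $k$, take $N=\lfloor k/(2r\Delta+2)\rfloor$. For the remaining $k$, use $\|K^k1\|\le\Delta LT$. ∎

### B.5 Proof of Lemma 3.3

Suppose inductively that $f^i\le\min\{c,\hat c\}$. Then $\psi^i\le\Phi c\le c$ everywhere, and $\psi^i\le\tilde\Phi\hat c\le\hat c$ at grid times. For $t,t'\in[t_{j-1},t_j]$, it follows that
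$$
f_v^{i+1}(t')\le\min\{c_v(t),\hat c_v(t_{j-1}),\hat c_v(t_j)\}\le\min\{c_v(t),\hat c_v(t)\}.
$$
This completes the induction. Applying it also to the complementary data proves (1).

By (1), for every $t'\in[t_{j-1},t_j]$,
$$
|c_v(t_j)-\hat c_v(t_j)|\le(c-f^k)_v(t')+(\bar c-\bar f^k)_v(t').
$$
Multiply by $Q_v(t')$, integrate over the cell and sum. Since $|Q_v(t_j)-Q_v(t')|\le\Delta\omega(h)$, this proves (2).

Finally,
$$
c-f^{i+1}=K(c-f^i)+(c-\Phi c)+(\Phi f^i-\psi^i)+(\psi^i-\Lambda_h\psi^i).\tag{6}
$$
The second term has norm zero because $Q_v=0$ at stagnation points. By Lemma A.3, the last term has norm at most $2\Delta Lh\operatorname{Var}\psi^i$. Iterating (6) and using Lemma A.2 and $0\le K^kc\le K^k1$ proves (3). ∎

### B.6 Proof of Lemma 3.4

*Step 1: Construction of $\psi$.*

Fix an edge $uv$ into a junction and a window $J$ on which $q_{uv}\ge2\varepsilon$. A *piece* is a nonempty set of one of two kinds:

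- all initial times in $J\cap(T_0,T]$;
- all times in $J\cap(T_0,T]$ of one fixed non-initial type whose entry times lie in a fixed window $J'$ on which $|q_{uv}|\ge2\varepsilon$.

Over all windows, the edge has at most $3N^2$ pieces. They are disjoint intervals by Lemma A.1. On a non-initial piece, $X-X\circ\tau$ is constant, and the primitive $X$ is strictly monotone on $J'$. So $\tau$ is continuous on the piece.

For a piece $B$, let $F_B=\phi_{uv}(\cdot\,;f)$ on $B$ and $F_B=0$ on $\mathbb R\setminus B$. Put
$$
w_B=\inf_J\min\{w_{uv},\tilde w_{uv}\}.
$$
Define $\psi=g$ outside $U$ and $\psi_v=\sum_Bw_B\Lambda_\rho F_B$ on $U$, summing over the pieces of all edges into $v$. Then $0\le\psi\le\Phi f$.

*Step 2: We have $\psi\le\tilde\Phi f$.*

Suppose $\Lambda_\rho F_B(t)>0$. Then $[t_-,t_+]\subset B$, where $t_\pm=t\pm\rho$. Put $\tilde z(s)=\int_s^t\tilde q_{uv}$ and $m=m_{uv}$. We have $|\tilde z-z_t|\le T\omega(h)=\varepsilon\rho$, and $q_{uv}\ge2\varepsilon$ on $J$. Therefore
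$$
z_{t_-}<\tilde z<z_{t_+}\quad\text{on }[0,t].
$$
Also, $\tilde q_{uv}\ge\varepsilon$ on $J$, so $\tilde z>0$ on $[t_-,t)$. Write $\tau_\pm=\tau(t_\pm)$ and distinguish the type of $B$.

- *Pass-through.* We have $\tilde z>0$ on $[\tau_-,t)$, $\tilde z(\tau_-)>m$, and $\tilde z<m$ on the possibly empty interval $[\tau_+,t)$. The perturbed message is a pass-through with entry time in $(\tau_-,\tau_+)$.
- *Self-loop.* We have $\tilde z<m$ on $[\tau_+,t)$, $\tilde z(\tau_+)<0$, and $\tilde z>0$ on $[\tau_-,t)$. The perturbed message is a self-loop with entry time in $(\tau_+,\tau_-)$.
- *Initial.* We have $0<\tilde z<m$ on $[0,t)$. The perturbed message is initial, with position between $z_{t_-}(0)$ and $z_{t_+}(0)$.

In each case, the intermediate value theorem gives a $t'\in[t_-,t_+]$ with
$$
\tilde\phi_{uv}(t;f)=F_B(t')\ge\Lambda_\rho F_B(t).
$$
Since $w_B\le\tilde w_{uv}(t)$, the claim follows.

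*Step 3: The variation bound holds.*

An initial piece has $\operatorname{var}F_B\le2+M$. Any other piece has $\operatorname{var}F_B\le2+\operatorname{var}(f_y;\tau(B))$, where $y$ is the first node of its entry edge. For a fixed entry edge, the sets $\tau(B)$ are intervals by Step 1 and are disjoint by Lemma A.2. Hence
$$
\frac1{|V|}\sum_B\operatorname{var}F_B\le\Delta\operatorname{Var}f+CN^2.\tag{7}
$$
The known part of $\psi$, extended by zero, has variation at most $M+1$ at each node. Lemma A.3 now gives the bound on $\operatorname{Var}\psi$.

*Step 4: The bound on $\|\Phi f-\psi\|$ holds.*

There are three losses. First, a message outside all pieces has $q_{uv}(t)<3\varepsilon$, or it is non-initial with $|q_{uv}(\tau)|<3\varepsilon$. By (5), such messages contribute at most $6\Delta T\varepsilon$ in total.

Second, the weights are lowered. For $t,t'\in J$, put $Q'=\sum_{u'}\tilde q^+_{u'v}(t')$. Then
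$$
Q_v(t)\big(w_{uv}(t)-\tilde w_{uv}(t')\big)
=q_{uv}(t)-\tilde q_{uv}(t')+\tilde w_{uv}(t')\big(Q'-Q_v(t)\big)\le2(1+\Delta)\varepsilon.
$$
The same holds without tildes. So replacing $w_{uv}$ by $w_B$ costs at most $C\varepsilon$.

Third, Lemma A.3 and (7) show that replacing $F_B$ by $\Lambda_\rho F_B$ costs at most $C\rho(\operatorname{Var}f+N^2)$. ∎

### B.7 Proof of Theorem 4.1

Build both lower chains with Lemma 3.4. By Lemma A.3,
$$
\operatorname{Var}f^{i+1}\le4\Delta\operatorname{Var}f^i+CN^2.
$$
So $\operatorname{Var}f^i$ and $\operatorname{Var}\psi^i$ are at most $C(4\Delta)^iN^2$. The $i$-th summand in (3) is therefore at most $C\varepsilon+C(h+\rho)(4\Delta)^iN^2$. Summing and applying (2) proves (4).

For uniform convergence, first choose $k$ large by Lemma 3.1. Then choose $N$ large, and finally let $n\to\infty$.

For $C^\beta$ flows, put $b=\min\{\beta,1\}$ and take $\omega(x)=Lx^b$, so that $\tilde q$ is admissible if $|\tilde q-q|\le Lh^b$. This is the modulus meant in the rate statement, and it covers $q$ and both interpolants of its samples. For large $n$, choose
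$$
N=\lceil n^{b/12}\rceil,\qquad k=\Big\lfloor\frac{b\log n}{4\log(4\Delta)}\Big\rfloor.
$$
The three terms in (4) are then bounded by
$$
C(\log n)^{-\beta},\qquad Cn^{-b^2/12}\log n,\qquad Cn^{b/4}N^3n^{-b}\le Cn^{-b/2}.
$$
The remaining values of $n$ are covered by $\operatorname{err}_n\le\Delta LT$. ∎

### B.8 Proof of Theorem 4.2

*Step 1: A variation bound without truncation.*

Let $0\le f\le1$ have bounded variation. Put $Y(t)=\max_v\operatorname{var}(f_v;[0,t])$, with $Y(t)=0$ for $t<0$. Fix an edge $uv$ into a junction, and extend $w_{uv}\phi_{uv}$ by zero where $q_{uv}\le0$.

For a component $I$ of $\{q_{uv}>0\}$, Lemma A.1 gives
$$
\operatorname{var}(\phi_{uv};I\cap[0,t])\le Y(a_I)+M+Y(t-\delta)+2.
$$
If $s<s'$ do not lie in a common component, then $w_{uv}$ vanishes somewhere in $[s,s']$. In that case the increment of $w_{uv}\phi_{uv}$ is at most $\operatorname{var}(w_{uv};[s,s'])$ in absolute value. Using the product rule within components, we obtain
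$$
\operatorname{var}(w_{uv}\phi_{uv};[0,t])\le\operatorname{var}w_{uv}+\sum_I\Big(\sup_{I\cap[0,t]}w_{uv}\Big)\big(Y(a_I)+Y(t-\delta)+M+2\big),\tag{8}
$$
where the sum runs over components meeting $[0,t]$. The variation of $(\Phi f)_v$ on $[0,t]$ is at most $M+1$ plus the sum of these bounds over $u$.

For (a) and (b), we use the chain $\psi^i=\Phi f^i$ and write $Y_i$ for the function $Y$ of $f^i$. All estimates also apply to the complementary chain.

*Step 2: In case (a), the variation is bounded along the chain.*

The weights are Lipschitz. If $0\notin I$, then $q_{uv}(a_I)=0$, so
$$
\sup_{I\cap[0,t]}w_{uv}\le L\,|I\cap[0,t]|/Q_*.
$$
If $0\in I$, then $Y(a_I)=0$ and the supremum is at most one. Since $Y$ is nondecreasing, (8) gives
$$
\operatorname{var}(\psi^i_v;[0,t])\le C_1\Big(1+\int_0^tY_i+Y_i(t-\delta)\Big).
$$
Choose $\gamma$ so large that $2eC_1(\gamma^{-1}+e^{-\gamma\delta})\le\frac12$. We may assume $h\le1/\gamma$, since otherwise $\operatorname{err}_n\le\Delta LT\gamma h$.

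If $Y_i(t)\le4C_1e^{\gamma t}$ on $[0,T]$, Lemma A.3 yields
$$
Y_{i+1}(t)\le2C_1\Big(1+4C_1e^{\gamma(t+h)}(\gamma^{-1}+e^{-\gamma\delta})\Big)\le4C_1e^{\gamma t}.
$$
By induction, $\operatorname{Var}\psi^i\le C$ for all $i$.

*Step 3: Part (a) holds.*

Consider a message that enters its edge at rate $y=|q_{uv}(\tau)|$. A self-loop contains a zero of the flow, so it lasts at least $y/L$. A pass-through lasts at least $\delta\ge\delta y/L$. In both cases $t-\tau\ge\kappa y$, where $\kappa=\min\{1,\delta\}/L$.

Put $\|f\|_\gamma=|V|^{-1}\sum_v\int_0^Te^{-\gamma t}|f_v|\,dt$. Apply (5) with $F_{uv}(s)=e^{-\gamma s-\gamma\kappa|q_{uv}(s)|}|f_u(s)|$. Since $ye^{-\gamma\kappa y}\le1/(\gamma\kappa)$, this gives
$$
Q_*\|Kf\|_\gamma\le\frac{\Delta}{\gamma\kappa}\|f\|_\gamma.
$$
Take $\gamma$ in Step 2 also at least $2\Delta/(\kappa Q_*)$. There are no stagnation points, so (6) and Lemma A.3 imply
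$$
\|c-f^{i+1}\|_\gamma\le\tfrac12\|c-f^i\|_\gamma+Ch.
$$
Use $\|\cdot\|\le\Delta Le^{\gamma T}\|\cdot\|_\gamma$ and let $k\to\infty$ in (2).

*Step 4: Part (b) holds.*

A walk has at most $T/\delta$ pass-throughs. A self-loop starting in a component $I$ ends before $a_I$, so at most $\Delta R$ self-loops occur consecutively. Hence $K^k=0$ for some $k\le C$.

By (8) and Lemma A.3, $Y_{i+1}(T)\le C(1+Y_i(T))$, and $\operatorname{Var}\psi^i\le C$ for $i<k$. Now apply (2) and (3).

*Step 5: Part (c) holds.*

As in Step 4, all walks have at most $k$ steps for some $k$. Let $Z_0$ consist of $0,T_0,T$, the zeros of the flows and the endpoints of all branches. Put
$$
Z_{i+1}=Z_i\cup\bigcup_{uv}\tau_{uv}^{-1}(Z_i).
$$
These sets are finite by Lemma A.1.

We prove the following claim by induction on $i$. If $t\notin Z_i$ and all walks from $(v,t)$ have at most $i$ steps, then on a neighborhood of $t$ the function $c_v$ is $C^2$ and $\hat c_v-c_v=O(h^2)$ uniformly.

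Outside $U$, this is the interpolation estimate for $g_v$. For $(v,t)\in U$, the signs of the flows and the message types are constant near $t$. The inflow is positive, so the weights are $C^2$. Initial messages are also $C^2$ near $t$.

Any other message requires $i\ge1$ and has $\tau(t)\notin Z_{i-1}$. In particular, $q_{uv}(\tau(t))\ne0$. Since $z_t$ lies strictly between $0$ and $m_{uv}$ on $(\tau(t),t)$, the entry time near $t$ is given by the implicit function theorem and is $C^2$. The induction hypothesis applies at the point that the message reads.

Thus $c_v=(\Phi c)_v$ is $C^2$ near $t$, and $\hat c_v-c_v=(K(\hat c-c))_v=O(h^2)$ at nearby grid times. Linear interpolation adds $O(h^2)$. This proves the claim. Taking $Z=Z_k$ and using compactness finishes the proof. ∎

### B.9 Proof of Theorem 5.1

Write $q_i=q_{io}$ and $r=\lceil\beta\rceil-1$. To prepare for (b), we construct the flows inside an arbitrary time interval of length $\ell\le1$, and set them to zero elsewhere. Put
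$$
k=\lceil(r+3)\log_2n\rceil,\qquad\lambda=\frac{\ell}{10k},\qquad\eta=\eta_0\lambda^{1+\beta}.
$$
The constant $\eta_0>0$ is fixed in Step 2. We take $n$ so large that $h<\ell/5$ and $2\eta<1$.

*Step 1: A flow that realizes the doubling map.*

Fix a smooth function $p$ that is zero on $(-\infty,0]$, is one on $[1,\infty)$, and has $p'>0$ on $(0,1)$. A *stroke* starting at $t^*$ lasts for time $\lambda$ and has the coordinate $x=p((t-t^*)/\lambda)$. We use three strokes:
$$
(q_0,q_1,q_2)=\eta\dot x\cdot\begin{cases}
(1,0,-1)&\text{in }\mathsf R_0,\\
(0,1,-1)&\text{in }\mathsf R_1,\\
(-1,-1,2)&\text{in }\mathsf S.
\end{cases}
$$
Run the sequence $(\mathsf R_1\mathsf R_0\mathsf S)^{2k}\mathsf R_1\mathsf R_0$, and denote the $i$-th stroke $\mathsf S$ by $\mathsf S_i$. Insert a pause of length $\theta\in[0,h]$ just before $\mathsf S_{k+1}$. The total duration is less than $\ell$.

In the interior of each stroke, $o$ has exactly one inflow. The first two strokes deliver the initial values one and zero. All later messages into $o$ are self-loops, and equating volumes gives their entry times:

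- In $\mathsf S$ at coordinate $x<\frac12$, the entry is in the preceding $\mathsf R_0$ at coordinate $1-2x$.
- In $\mathsf S$ at coordinate $x>\frac12$, it is in the preceding $\mathsf R_1$ at coordinate $2-2x$.
- In $\mathsf R_0$ or $\mathsf R_1$ at coordinate $y$, it is in the preceding $\mathsf S$ at coordinate $1-y$.

So the coordinate $x$ in $\mathsf S_{i+1}$ traces back to $2x\bmod1$ in $\mathsf S_i$. For non-dyadic $x$, the walk meets no endpoint of a stroke. Every exact solution therefore satisfies
$$
c_o=d_i(x):=\lfloor2^ix\rfloor\bmod2\quad\text{at coordinate }x\text{ of }\mathsf S_i.\tag{9}
$$

*Step 2: A second flow with the same inputs.*

Let $A\subset[0,1]$ consist of $0$ and $1$, the coordinates of all grid times in $\mathsf S_k$, and the numbers $1-y$ for the coordinates $y$ of all grid times in the next two strokes. This set does not depend on $\theta$ and has at most $n+3$ elements.

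Put $\rho=1/(16(n+3))$. Mollifying the indicator of $\{\operatorname{dist}(\cdot,A)\ge2\rho\}$ gives a smooth $\chi$ with $|\chi^{(j)}|\le C_j\rho^{-j}$. It vanishes at distance below $\rho$ from $A$ and equals one at distance at least $3\rho$.

Let $\xi=2^{-k}\chi$. For large $n$, we have $2^{-k}\le\rho$ and $|\xi^{(j)}|\le\frac12$ for $j\le r+2$. Thus the maps $x\mapsto x\pm\xi(x)$ are increasing diffeomorphisms of $[0,1]$ that equal the identity near $A$.

The second flow $q^*$ differs from $q$ only in $\mathsf S_k$, where
$$
q_0^*=-\eta\,(1+\xi'(x))\,\dot x,\qquad q_1^*=-\eta\,(1-\xi'(x))\,\dot x,\qquad q_2^*=q_2.
$$
Both flows are smooth and balanced, and they have the same $Q_o$. Their $j$-th derivatives are bounded by $C\eta\lambda^{-1-j}$ for $j\le r+1$. Hence their $C^\beta$ norms are at most $C\eta_0$, which is at most $L$ for small $\eta_0$.

The flow samples agree because $\xi$ vanishes near $A$. Nothing changes on edge $2$. On edges $0$ and $1$, equal volumes $\eta$ move alternately in the two directions. So each message arriving at either end is initial or entered during the preceding stroke on that edge.

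Only entry times for arrivals in $\mathsf S_k$ and the next two strokes can therefore change. They are determined by an equation
$$
x\pm\xi(x)=1-y,\tag{10}
$$
where $x$ is a coordinate in $\mathsf S_k$ and $y$ is a coordinate in the preceding or following stroke on the same edge. At a grid time, $x\in A$ or $1-y\in A$, so (10) reduces to $x=1-y$. Thus every grid method receives identical inputs from $q$ and $q^*$.

*Step 3: The exact solutions differ.*

Let $c^*$ be an exact solution for $q^*$. The set
$$
G=\{x\in(0,1):\operatorname{dist}(x,A)\ge4\rho\}
$$
has measure at least $1-8\rho(n+3)=\frac12$.

Let $1\le i\le k$, and let $x$ be a non-dyadic coordinate in $\mathsf S_{k+i}$ with $x'=2^ix\bmod1\in G$. Under $q$, it traces back to $x'$ in $\mathsf S_k$. Under $q^*$, equation (10) shows that it traces back to $x'\mp2^{-k}$, because $\chi=1$ there.

Formula (9) holds in $\mathsf S_k$ for both flows, and $d_k(x'\mp2^{-k})=1-d_k(x')$. Hence $|c_o-c_o^*|=1$ at all these times.

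*Step 4: Part (a) holds.*

Let $H$ be the set of times from Step 3 for $\theta=0$, and let $\Gamma=Q_o1_H$ for that flow. The doubling map preserves Lebesgue measure, so
$$
\int_0^1\Gamma\,dt=2k\eta|G|\ge k\eta.
$$
A pause of length $\theta$ shifts $\Gamma$ by $\theta$. Since $\int_0^h\sum_j\Gamma(t_j-\theta)\,d\theta=\int_0^1\Gamma\,dt$, some $\theta$ gives
$$
\sum_jh\,Q_o(t_j)\,|c_o(t_j)-c_o^*(t_j)|\ge k\eta.
$$
A grid method returns the same prediction for both flows. By the triangle inequality and $|V|=4$, one of them has
$$
\operatorname{err}_n\ge k\eta/8\ge C_0(\log n)^{-\beta},\tag{11}
$$
even if only grid times in the chosen interval are counted. Here $C_0>0$ depends on $\beta,L,\ell$.

Take $\ell=1$. Since $Q_o\le C\eta/\lambda=10Ck\eta$, the first inequality in (11) also bounds the unweighted mean error below by a positive constant. Decreasing $C_0$ if necessary proves (a).

*Step 5: Part (b) holds.*

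For $i\ge1$, place a block of the above construction in $[1-2^{1-i},1-2^{-i}]$, with $\beta=i$, $L=2^{-i}$ and $n=n_i$. Choose the $n_i$ increasing and so large that the right side of (11) is at least $\varepsilon_{n_i}$. For any choice of variants, the sum of the blocks is $C^\infty$, since it converges in every $C^j$ norm.

After each block, the primitives $\int_0^tq_0$ and $\int_0^tq_1$ are at their running maxima, and they always lie in $[0,1)$. So the first two strokes of the next block again deliver the initial values one and zero. Steps 1–4 therefore apply to every block, whatever precedes it.

The output of MeGA-MP at a grid time depends only on the flow up to that time. We can thus choose successively, in each block, the variant for which (11) holds. The resulting flow has $\operatorname{err}_{n_i}\ge\varepsilon_{n_i}$ for all $i$. ∎
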